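\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newcommand{\one}{\mathbf 1}

\title{How Hypergraph Particle Message Passing Separates Almost Every Input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hypergraph Atomic Message Passing (\textsf{HAMP}) evolves node attributes under attraction, repulsion and an Allen--Cahn force of strength $\delta$. Its existing separation theorem concerns two large groups of nodes whose attributes are already well separated at the input. We remove the condition on the input. We identify a spectral measure $\rho$ of the repulsion and show that $\rho=2\delta$ is a sharp threshold. Above it, only a null set of inputs over-smooths. Below it, an open set of inputs can. If $\rho>2\delta$ and the attraction within the groups has a sufficient spectral gap, then almost every input is eventually separated node by node, and the Dirichlet energy has a positive asymptotic lower bound that is independent of the input. These results hold for both the first-order and the second-order system, on sparse hypergraphs, and with weights that depend on features and on depth. When every node receives repulsion greater than $\delta$, we obtain the optimal margin. For constant weights, we prove an explicit energy bound with no assumption on their signs.
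\end{abstract}

\section{Introduction}

Deep hypergraph neural networks tend to make the features of different nodes indistinguishable. This loss, known as over-smoothing, is measured by the decay of the Dirichlet energy. Particle systems suggest a remedy: let nodes of the same class attract, let nodes of different classes repel, and confine the motion by a double-well potential. Wang et al.~\cite{acmp} developed this idea on graphs. Ma, Yi, Li\`o, Jin and Wang~\cite{hamp} extended it to hypergraphs, in a first-order model \textsf{HAMP-I} and a second-order model \textsf{HAMP-II}.

The main theoretical result of~\cite[Propositions 5.2--5.4]{hamp} is a separation statement for two groups, from which a positive lower bound on the Dirichlet energy is deduced. For \textsf{HAMP-I}, the groups must be large, and their initial variance must be controlled by the distance between their means. For \textsf{HAMP-II}, the initial means must be far apart. These statements say that an existing separation persists. They do not say whether message passing creates one from mixed features, or how much repulsion this takes.

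We answer both questions. The main new tool is a Lyapunov function, the product of the distances from the state to the two cones of correctly ordered configurations. It shows that a solution which never separates the groups must collapse to consensus. We then show that, under sufficient repulsion, collapse has measure zero. Our contributions are the following.
\begin{itemize}
\item We find the sharp repulsion threshold $\rho=2\delta$ for over-smoothing, allowing feature-dependent weights and both orders of the dynamics.
\item Under a spectral gap condition, we prove separation from almost every input. The separation holds for every pair of nodes from opposite groups, rather than in mean square, and the groups need not be large.
\item We give explicit bounds for the margin, the variance ratio and the Dirichlet energy. For constant weights, the energy bound needs neither two groups nor a spectral gap.
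\item We show that the threshold cannot be omitted and that our spectral gap condition is optimal up to a factor of two.
\end{itemize}

\section{Preliminaries}

\paragraph{Hypergraphs.}
Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected hypergraph with $N$ nodes. For $i\ne j$, let $n_{ij}$ count the hyperedges containing both nodes, and put $n_{ii}=0$. The Dirichlet energy of $\mathbf p\in\mathbb R^{N\times d}$ is
\[
\mathbf E(\mathbf p)=\sum_{i,j}n_{ij}\|\mathbf p_i-\mathbf p_j\|^2 .
\]
A column $p\in\mathbb R^N$ of $\mathbf p$ is called a \emph{channel}. We write $\osc p=\max_ip_i-\min_ip_i$.

\paragraph{Particle Message Passing.}
Each hyperedge $e$ assigns a scalar coefficient $f_\beta(\mathbf x_i,\mathbf x_j,e)$ to each pair of its nodes, where $\mathbf x$ denotes the features. Set
\[
w_{ij}=\sum_{e\ni i,j}f_\beta(\mathbf x_i,\mathbf x_j,e),\qquad
(L_Wp)_i=\sum_jw_{ij}(p_i-p_j),\qquad f(a)=\delta a(1-a^2),
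\]
with $\delta>0$. We allow the coupling $W=(w_{ij})$ to be a general function of the depth $t$ and of $\mathbf x$. Without noise, both models of~\cite{hamp} read
\begin{equation}\label{eq:hamp}
\dot{\mathbf p}=-L_{W(t,\mathbf x)}\,\mathbf p+f(\mathbf p),
\end{equation}
with $f$ applied entrywise. In \textsf{HAMP-I}, $\mathbf p=\mathbf x$ and the \emph{input} is $\mathbf x(0)$. In \textsf{HAMP-II}, $\dot{\mathbf x}=\mathbf p$ and the input is $(\mathbf x(0),\mathbf p(0))$. Null sets of inputs refer to Lebesgue measure.

\paragraph{Two Groups.}
Partition the nodes into groups $\mathcal I_1,\mathcal I_2$ of sizes $N_1,N_2\ge2$. Put $s_i=1$ on $\mathcal I_1$ and $s_i=-1$ on $\mathcal I_2$. Let $\langle\cdot\rangle_k$ and $\Var_k$ denote the mean and variance over $\mathcal I_k$, and let $\chi=\sum_{i\in\mathcal I_1,j\in\mathcal I_2}n_{ij}\ge1$. The \emph{gap} of a channel is
\[
G(p)=\max\Big\{\min_{\mathcal I_1}p-\max_{\mathcal I_2}p,\ \min_{\mathcal I_2}p-\max_{\mathcal I_1}p\Big\}.
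\]

\begin{definition}
A channel is \emph{separated} at time $t$ if $G(p(t))>0$. It \emph{collapses} if $\osc p(t)\le Ce^{-\kappa t}$ for some $C,\kappa>0$. An input \emph{over-smooths} if all its channels collapse.
\end{definition}

Since $\mathcal G$ is connected, over-smoothing is exponential decay of $\mathbf E(\mathbf p(t))$. This is~\cite[Definition 5.1]{hamp}, applied to the attribute $\mathbf p$. In a separated channel, a single threshold classifies every node correctly.

\section{Measuring Attraction and Repulsion}

\paragraph{Admissible Couplings.}
We keep the sign and symmetry conditions of~\cite{hamp}, in the following uniform version.
\begin{itemize}
\item[(A)] The map $W(t,\mathbf x)$ is continuous, is Lipschitz in $\mathbf x$ uniformly in $t$, and takes values in a compact convex set $\mathcal W$ of symmetric matrices. Every $W\in\mathcal W$ satisfies $s_is_jw_{ij}\ge0$, has $w_{ij}=0$ when $n_{ij}=0$, and has a connected graph of nonzero entries.
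\end{itemize}

\paragraph{Repulsion.}
The \emph{repulsion exponent} is
\[
\rho=\min_{W\in\mathcal W}\lambda_{\max}(-L_W).
\]
The \emph{repulsive degree} of node $i$ is $r_i=\sum_{j:\,s_j\ne s_i}|w_{ij}|$. Let $\underline r$ and $\bar r$ be its minimum and maximum over all nodes and all $W\in\mathcal W$. Since $(L_Ws)_i=-2r_is_i$, testing with $s$ gives $\rho\ge2\underline r$. We also set
\[
\Gamma=\max_{W\in\mathcal W}\ \max_{k=1,2}\ \max_{i\in\mathcal I_k}\Big(1+\frac{N}{2N_{3-k}}\Big)r_i,
\qquad
\sigma^2=\max_{W\in\mathcal W}(\Var_1r+\Var_2r).
\]
For groups of equal size, $\Gamma=2\bar r$.

\paragraph{Attraction.}
Let $\lambda$ be the minimum, over $W\in\mathcal W$ and $k=1,2$, of the second smallest eigenvalue of the Laplacian with weights $(w_{ij})_{i,j\in\mathcal I_k}$. Such Fiedler numbers also enter the proofs in~\cite{hamp}. We say that the \emph{cohesion condition} (C) holds if at least one of the following does.
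\begin{itemize}
\item[(C1)] $\lambda>2(\delta+\Gamma)$.
\item[(C2)] $\sigma=0$, and for some $\gamma>\delta$ we have $v^\top L_Wv\ge\gamma|v|^2$ whenever $W\in\mathcal W$ and $\langle v\rangle_1=\langle v\rangle_2=0$.
\end{itemize}
When $\sigma=0$, condition (C2) follows from $\lambda>\delta+2\bar r$.

\section{Theory of Separation and Over-smoothing}

All proofs are in Appendix~\ref{app}. The statements apply to both \textsf{HAMP-I} and \textsf{HAMP-II}.

\paragraph{When Does \textsf{HAMP} Separate the Groups?}
The main theorem distinguishes the roles of the two forces. Repulsion makes collapse exceptional, and attraction leaves separation as the only other outcome.

\begin{theorem}[Threshold and dichotomy]\label{thm:main}
Assume \textup{(A)}.
\begin{itemize}
\item[(i)] If $\rho>2\delta$, the inputs that over-smooth form a null set. If $\rho<2\delta$, there is a constant coupling in $\mathcal W$ for which a nonempty open set of inputs over-smooths.
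\item[(ii)] If \textup{(C)} holds, then for every input, each channel collapses or is separated at some time.
\item[(iii)] A channel that is separated at one time stays separated, with the groups in the same order. If $\rho>2\delta$, it satisfies $\liminf_{t\to\infty}G(p(t))\ge G_*$, where $G_*>0$ depends only on $\mathcal W$ and $\delta$.
\end{itemize}
\end{theorem}

\begin{corollary}[Dirichlet energy for almost every input]\label{cor:energy}
Assume \textup{(A)}, \textup{(C)} and $\rho>2\delta$. For almost every input, at least one channel is separated at all large times, and
\[
\inf_{t\ge0}\mathbf E(\mathbf p(t))>0,\qquad \liminf_{t\to\infty}\mathbf E(\mathbf p(t))\ge2\chi G_*^2 .
\]
For \textsf{HAMP-II}, the corresponding feature channel $x$ satisfies $\liminf G(x(t))/t\ge G_*$, and hence $\liminf\mathbf E(\mathbf x(t))/t^2\ge2\chi G_*^2$.
\end{corollary}

\begin{remark}
Suppose that $W$ does not depend on the features, or that each channel has its own coupling depending only on that channel. Applying the corollary with $d=1$ then shows that, for almost every input, every channel separates.
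\end{remark}

\paragraph{How Well Are the Groups Separated?}
In general our constant $G_*$ depends on the size of the hypergraph. This dependence disappears when every node is repelled strongly enough.

\begin{proposition}[Optimal margin]\label{prop:margin}
Assume \textup{(A)} and $\underline r>\delta$, so that $\rho>2\delta$. For each separated channel there is $\varepsilon\in\{\pm1\}$ such that, for every node $i$,
\[
\sqrt{1+2\underline r/\delta}\le\liminf_{t\to\infty}\varepsilon s_ip_i(t)\le\limsup_{t\to\infty}\varepsilon s_ip_i(t)\le\sqrt{1+2\bar r/\delta}.
\]
Thus one may take $G_*=2\sqrt{1+2\underline r/\delta}$. The bounds coincide when $\underline r=\bar r$.
\end{proposition}

We also obtain an explicit asymptotic bound on the ratio studied in~\cite[Proposition 5.2]{hamp}. Put $V=\Var_1p+\Var_2p$ and $g=\langle p\rangle_1-\langle p\rangle_2$.

\begin{proposition}[$L_2$ separation and flocking]\label{prop:L2}
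Assume \textup{(A)}. If $\nu:=\lambda-3\delta-\Gamma-6\bar r>0$, every separated channel satisfies
\[
\limsup_{t\to\infty}V/g^2\le\sigma^2/\nu^2 .
\]
Under \textup{(C2)}, $V$ decays exponentially in every channel. Under \textup{(C2)} and $\rho>2\delta$, \textsf{HAMP-II} therefore has bi-cluster flocking for almost every input: within each group the velocities align and the feature distances stay bounded, while the groups move apart linearly.
\end{proposition}

\paragraph{What If the Signs Are Arbitrary?}
For constant couplings, the energy bound requires neither (A) nor (C).

\begin{proposition}[Spectral lower bound]\label{prop:const}
Let $W$ be constant and symmetric, with arbitrary signs and with $w_{ij}=0$ when $n_{ij}=0$. Let $\rho_1\ge\dots\ge\rho_N$ be the eigenvalues of $-L_W$, and put $\omega=\max_i\sum_{j:\,n_{ij}>0}w_{ij}^2/n_{ij}$. If $\rho_1>2\delta$, then for almost every input $\mathbf p(t)$ converges and
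\[
\lim_{t\to\infty}\mathbf E(\mathbf p(t))\ \ge\ \frac{d}{27\,\delta\,\omega}\sum_{k:\,\rho_k>2\delta}(\rho_k+\delta)(\rho_k-2\delta)^2\ >0 .
\]
If $\rho_1<2\delta$, a nonempty open set of inputs over-smooths.
\end{proposition}

\section{Examples}

Throughout this section, $N_1=N_2=n$.

\paragraph{Sparse Hypergraphs.}
Suppose that the pairs sharing a hyperedge form, inside each group, a graph with spectral gap at least $\lambda_0$, and form a perfect matching between the groups. Let the internal weights vary in $[a,2a]$ and the matching weights in $[-2r,-r]$, in any symmetric Lipschitz manner. If $r>\delta$ and $a\lambda_0>2\delta+8r$, then Corollary~\ref{cor:energy} holds with $G_*=2\sqrt{1+2r/\delta}$. For bounded-degree expanders, neither these conditions nor the margin depend on $n$.

\paragraph{Effect of Weak Repulsion.}
Take one hyperedge containing all nodes, with weight $1$ inside the groups and weight $-a$ between them, where $0<a<\min\{1,\delta/n\}$. The eigenvalues of $L_W$ are $0$, $-2na$ and $n(1-a)$. Thus $\rho=2na<2\delta$, and the equilibrium $\one$ is exponentially stable. For small $\epsilon>0$, the input $\one+\epsilon s$ is separated and has zero variance in each group, yet it over-smooths. This happens for every $n$. The printed hypotheses of~\cite[Propositions 5.2 and 5.4]{hamp} contain no lower bound on the repulsion, so one has to be added for the energy conclusion to hold.

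\paragraph{Effect of Weak Attraction.}
Let $n$ be even. Make each group a hyperedge with weights $\lambda/n$, and join the groups by a perfect matching with weight $-r$. Then $\rho=\Gamma=2r$ and $\sigma=0$. Choose $v\in\{\pm1\}^N$ with zero mean on each group and opposite values on matched nodes. Since $L_Wv=(\lambda-2r)v$, for $\lambda<\delta+\Gamma$ there is an equilibrium
\[
p=av,\qquad \delta a^2=\delta+\Gamma-\lambda .
\]
It neither collapses nor separates. Hence (C2) is sharp for Theorem~\ref{thm:main}(ii), and (C1) is optimal up to a factor of two. The largest eigenvalue of the Jacobian at $av$ is
\[
2r+\delta-3\delta a^2=3\lambda-2(\delta+\Gamma).
\]
For $\lambda<\frac23(\delta+\Gamma)$, an open set of inputs is therefore never separated, however large $\rho/\delta$ is.

\section{Related Work}

\paragraph{Over-smoothing.}
The closest results are those of~\cite{hamp} and~\cite{acmp}, both of which restrict the initial data. For equal groups with all internal weights at least $a_+$ and all cross weights in $[-a_-,0]$, the coupling condition of~\cite{acmp} amounts to $n(a_+-a_-)>\delta$. When $\sigma=0$, this implies (C2). For irregular repulsion we ask for more: (C1) follows from $na_+>2\delta+4na_-$.

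Zhou et al.~\cite{hnrd} obtain a positive energy bound for a different hypergraph model, whose reaction term is designed to cancel the dissipation. Their bound does not concern the separation of prescribed classes. The link between over-smoothing and the linear stability of consensus appears in~\cite{graphcon,sdgl}. For a constant coupling, that linearization already suggests the value $2\delta$. Our results describe the global behaviour and allow the coupling to react to the state.

\paragraph{Collective Dynamics.}
Fang, Ha and Jin~\cite{fhj} prove bi-cluster flocking under sufficient conditions on the parameters and initial data. Their model has a vector-valued friction and allows repulsion that vanishes at large distances, a regime we do not cover. Jin and Shu~\cite{js} prove separation for opposing groups with random communication and no Allen--Cahn force. For a randomized model with clipped states on balanced complete graphs, clustering from almost all initial values under large repulsion is shown in~\cite[Theorem 9]{sab}. Structural balance is used against over-smoothing in~\cite{sbp}.

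Several of our tools are classical. The sign change that makes a balanced network cooperative is used by Altafini~\cite{altafini}. Positivity and comparison for cooperative systems are treated in~\cite{smith}. Lemma~\ref{lem:growth} uses the idea of the Donsker--Varadhan formula~\cite{dv} and is close to the averaging bounds in~\cite{cgp,mier}.

\section{Conclusion}

For two cohesive groups, repulsion above the threshold $2\delta$ makes both \textsf{HAMP} models separate almost every input. Our results concern the continuous dynamics without noise. They leave open the critical case $\rho=2\delta$ and the best constant in (C1). When a feature-dependent coupling is shared by several channels, we prove that at least one channel separates, but not that all do.

\appendix
\section{Auxiliary Results and Proofs}\label{app}

We assume (A) except in Section~\ref{app:const}. Along a solution, we regard $W$ as a continuous function of $t$ with values in $\mathcal W$. The constant $C$ may change from line to line.

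\subsection{Cooperative Form}

\begin{lemma}[Boundedness]\label{lem:bound}
Solutions exist for all $t\ge0$, and every channel satisfies
\[
\limsup_{t\to\infty}\max_i|p_i|\le R:=\sqrt{1+2\bar r/\delta}.
\]
\end{lemma}

\begin{proof}
Let $a=\max_i|p_i|$. At a maximizing node, attraction does not increase $|p_i|$, and repulsion contributes at most $2\bar ra$. Hence $\dot a\le(2\bar r+\delta)a-\delta a^3$ almost everywhere. This bounds $\mathbf p$. In \textsf{HAMP-II}, $\mathbf x$ then grows at most linearly.
\end{proof}

Put $S=\diag(s)$ and $M_W=-SL_WS$. This matrix is symmetric, with off-diagonal entries $|w_{ij}|$. Let $c(t)$ solve the scalar equation $\dot c=f(c)$ from some time $t_0$. Then $|c(t)|\le\max\{1,|c(t_0)|\}$ for $t\ge t_0$, and $\limsup|c|\le1$. Since $L_W\one=0$, the vector $u=S(p-c\one)$ solves
\begin{equation}\label{eq:lin}
\dot u=(M_{W(t)}+\diag q(t))\,u,
\end{equation}
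where $q_i=\delta(1-p_i^2-p_ic-c^2)$. In particular, a channel that is constant across nodes at one time remains constant across nodes afterwards. The next two lemmas hold for an arbitrary continuous $q$.

\begin{lemma}[Positivity]\label{lem:harnack}
The propagator $\Phi(t,\tau)$ of \eqref{eq:lin}, $t\ge\tau$, has nonnegative entries and a positive diagonal. For each $K$ there is $\theta=\theta(K,\mathcal W)\in(0,1)$ such that, if $|q_i|\le K$ on $[t,t+1]$ for all $i$, every entry of $\Phi(t+1,t)$ lies in $[\theta,\theta^{-1}]$.
\end{lemma}

\begin{proof}
On a bounded interval, adding $K'I$ makes the coefficient matrix entrywise nonnegative, where $K'$ depends only on $\mathcal W$ and a bound for $q$. This proves the first claim. The upper bound follows from Gr\"onwall's inequality.

By compactness and connectivity, there is $a_0>0$ such that $\sum_{i\notin T,\,j\in T}|w_{ij}|\ge a_0$ for all $W\in\mathcal W$ and all nonempty proper sets $T$ of nodes. Let $u(t)$ be a coordinate vector and set $y(\tau)=e^{K'(\tau-t)}u(\tau)$. Then $y$ is nondecreasing, and $\dot y_i\ge\sum_j|w_{ij}|y_j$.

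Suppose that $y_j\ge b$ for all $j\in T$ at some time. During the next interval of length $1/N$, the sum $\sum_{i\notin T}y_i$ increases by at least $a_0b/N$. So some node outside $T$ reaches $a_0b/N^2$. After $N-1$ such steps, all entries of $y$ are at least $\min\{1,a_0/N^2\}^N$.
\end{proof}

\begin{lemma}[Growth]\label{lem:growth}
There is a probability vector $\pi$, depending only on $\mathcal W$, such that $\ell(u)=\sum_i\pi_i\log u_i$ satisfies
\[
\frac{d}{dt}\ell(u)\ge\rho+\min_iq_i
\]
along every positive solution of \eqref{eq:lin}.
\end{lemma}

\begin{proof}
The function $\Psi(\pi,W)=\sum_{i,j}(M_W)_{ij}\sqrt{\pi_i\pi_j}$ is continuous, concave in $\pi$ and linear in $W$. Because the off-diagonal entries of $M_W$ are nonnegative,
\[
\max_\pi\Psi(\pi,W)=\lambda_{\max}(M_W)=\lambda_{\max}(-L_W).
\]
The minimax theorem for concave--convex functions on compact convex sets gives one $\pi$ with $\Psi(\pi,W)\ge\rho$ for all $W\in\mathcal W$. Since $\pi_iu_j/u_i+\pi_ju_i/u_j\ge2\sqrt{\pi_i\pi_j}$, we have $\sum_i\pi_i(M_Wu)_i/u_i\ge\Psi(\pi,W)\ge\rho$.
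\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(iii)}

Suppose that $p(t_0)$ is separated. Since $f$ is odd, we may assume that $\mathcal I_1$ lies above $\mathcal I_2$. Choose $c(t_0)$ strictly between the groups. Then $u(t_0)>0$, so $u(t)>0$ for all $t\ge t_0$. For $i\in\mathcal I_1$ and $j\in\mathcal I_2$ we have $p_i-p_j=u_i+u_j$. Thus the channel stays separated in the same order, and $G\ge2\min_iu_i$.

Now let $\rho>2\delta$. Fix $\epsilon>0$ such that
\[
\kappa_0:=\rho+\delta\big(1-3(1+2\epsilon)^2\big)>0 .
\]
For large $t$, we have $|c|\le1+\epsilon$ and $|q_i|\le K:=3\delta(R+1)^2$. Applying Lemma~\ref{lem:harnack} on $[t-1,t]$ gives $\max u\le\theta^{-2}\min u$ for large $t$, where $\theta$ depends only on $\mathcal W$ and $\delta$.

Suppose that $\ell(u)\le\log(\theta^2\epsilon)$ at such a time. Then $\min u\le\theta^2\epsilon$, so $\max u\le\epsilon$ and $|p_i|\le1+2\epsilon$ for all $i$. Lemma~\ref{lem:growth} gives $\frac{d}{dt}\ell(u)\ge\kappa_0$. Consequently $\ell(u)\ge\log(\theta^2\epsilon)$ at all sufficiently large times. At those times $\max u\ge\theta^2\epsilon$, and so $\min u\ge\theta^4\epsilon$. We may take $G_*=2\theta^4\epsilon$. \qed

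\subsection{Proof of Theorem~\ref{thm:main}(ii)}

We use the inner product $(u,v)=\langle uv\rangle_1+\langle uv\rangle_2$ and its norm $\|\cdot\|$. Define
\[
\mathcal D_k(u,v)=\frac1{2N_k}\sum_{i,j\in\mathcal I_k}w_{ij}(u_i-u_j)(v_i-v_j),
\qquad
\mathcal R(u,v)=\sum_{i\in\mathcal I_1,\,j\in\mathcal I_2}|w_{ij}|\Big(\frac{u_i}{N_1}-\frac{u_j}{N_2}\Big)(v_i-v_j).
\]
For every vector $z$, equation \eqref{eq:hamp} gives
\begin{equation}\label{eq:test}
(z,\dot p)=-\mathcal D_1(z,p)-\mathcal D_2(z,p)+\mathcal R(z,p)+(z,f(p)).
\end{equation}
We have
\begin{equation}\label{eq:forms}
\mathcal D_k(z,z)\ge\lambda\Var_kz,\qquad \mathcal R(z,z)\le\Gamma\|z\|^2 .
\end{equation}
The first bound is the definition of $\lambda$. The second follows by summing
\[
\Big(\frac{z_i}{N_1}-\frac{z_j}{N_2}\Big)(z_i-z_j)\le\frac{z_i^2}{N_1}+\frac{z_j^2}{N_2}+\frac{N}{2N_1N_2}(z_i^2+z_j^2).
\]

Consider the closed convex cone $\mathcal C=\{p:\min_{\mathcal I_1}p\ge\max_{\mathcal I_2}p\}$. Let $A(p)$ and $B(p)$ be the distances from $p$ to $\mathcal C$ and to $-\mathcal C$. Then
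\[
A(p)^2=\min_{c\in\mathbb R}\Big(\langle(c-p)_+^2\rangle_1+\langle(p-c)_+^2\rangle_2\Big).
\]
Choose a minimizer $c\in[\min p,\max p]$. The difference between $p$ and its projection onto $\mathcal C$ is
\[
z=-(c-p)_+\ \text{on }\mathcal I_1,\qquad z=(p-c)_+\ \text{on }\mathcal I_2 .
\]
Optimality of $c$ gives $(z,\one)=0$. Likewise, for $-\mathcal C$ there is a level $c'$ with residual
\[
z'=(p-c')_+\ \text{on }\mathcal I_1,\qquad z'=-(c'-p)_+\ \text{on }\mathcal I_2,
\]
and $(z',\one)=0$. The squared distance to a closed convex set is $C^1$, with gradient twice the residual. Hence $A=\|z\|$ and $\frac{d}{dt}A^2=2(z,\dot p)$, and similarly for $B$.

\begin{lemma}[Product of the two distances]\label{lem:product}
Whenever $A,B>0$,
\[
\frac{d}{dt}\log(AB)\le-\lambda+2(\delta+\Gamma).
\]
\end{lemma}

\begin{proof}
We estimate the terms of \eqref{eq:test}.

\emph{Allen--Cahn force.} Each $z_i$ equals $0$ or $p_i-c$, and $f'\le\delta$. Since $(z,\one)=0$,
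\[
(z,f(p))=(z,f(p)-f(c)\one)\le\delta\|z\|^2 .
\]

\emph{Repulsion.} For $i\in\mathcal I_1$ and $j\in\mathcal I_2$, we have $z_i/N_1-z_j/N_2\le0$ and $p_i-p_j\ge z_i-z_j$. Thus $\mathcal R(z,p)\le\mathcal R(z,z)\le\Gamma\|z\|^2$. Replacing $p$ by $-p$ shows that both estimates also hold for $z'$.

\emph{Attraction.} It remains to prove that
\[
X_1+X_2\ge\lambda,\qquad\text{where}\quad X_k=\frac{\mathcal D_k(z,p)}{A^2}+\frac{\mathcal D_k(z',p)}{B^2}.
\]
If $u$ and $v$ are both nondecreasing functions of $p$ on $\mathcal I_k$, then $\mathcal D_k(u,v)\ge0$. On each group, $z$, $z'$, $p-z$ and $p-z'$ are such functions. With $\zeta=z/A$ and $\zeta'=z'/B$, it follows that, for both groups,
\begin{equation}\label{eq:X1}
X_k\ge\mathcal D_k(\zeta,\zeta)+\mathcal D_k(\zeta',\zeta')\ge\lambda(\Var_k\zeta+\Var_k\zeta').
\end{equation}

We improve this on one group. Take $k=2$ if $c\ge c'$, and $k=1$ otherwise. On $\mathcal I_k$, the vectors $z$ and $z'$ have disjoint supports and opposite signs. Moreover, $p-z-z'$ is $p$ clipped to the interval with endpoints $c$ and $c'$, so it is nondecreasing in $p$. Therefore
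\begin{align}
X_k&\ge\mathcal D_k(\zeta,\zeta)+\mathcal D_k(\zeta',\zeta')+(A^{-2}+B^{-2})\mathcal D_k(z,z')\notag\\
&\ge\mathcal D_k(\zeta+\zeta',\zeta+\zeta')\ge\lambda\Var_k(\zeta+\zeta').\label{eq:X2}
\end{align}
The second step uses $\mathcal D_k(z,z')\ge0$ and $A^{-2}+B^{-2}\ge2/(AB)$.

Put $\mu=|\langle\zeta\rangle_1|=|\langle\zeta\rangle_2|$, and define $\mu'$ in the same way from $\zeta'$. Then $\Var_1\zeta+\Var_2\zeta=1-2\mu^2$, so $\mu^2\le\frac12$. The same holds for $\zeta'$ and $\mu'$. On the chosen group, the covariance of $\zeta$ and $\zeta'$ is $\mu\mu'$. Adding \eqref{eq:X2} to \eqref{eq:X1} for the other group yields
\[
X_1+X_2\ge2\lambda(1-\mu^2-\mu'^2+\mu\mu')\ge2\lambda\big(1-\max\{\mu,\mu'\}^2\big)\ge\lambda.\qedhere
\]
\end{proof}

\begin{lemma}[Channels that never separate]\label{lem:never}
If a channel is never separated, there is $C$ such that $\osc p(t)\le C\min\{A(p(t)),B(p(t))\}$ for all $t\ge0$.
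\end{lemma}

\begin{proof}
Fix $t$, and start the scalar solution in \eqref{eq:lin} at time $t$ from the minimizing level $c$. Write $u(t)=u^+-u^-$ for the decomposition into positive and negative parts. Then $u^-_i=|z_i|$. By Lemma~\ref{lem:bound}, $q$ is bounded independently of $t$. Lemma~\ref{lem:harnack} gives
\[
u_i(t+1)\ge\theta|u^+|_1-\theta^{-1}|u^-|_1\quad\text{for all }i,
\]
where $|\cdot|_1$ is the $\ell_1$ norm. Since $p(t+1)$ is not separated, some $u_i(t+1)$ is nonpositive. Hence $|u^+|_1\le\theta^{-2}|u^-|_1$, and
\[
\osc p(t)\le|u(t)|_1\le(1+\theta^{-2})|z|_1\le CA(p(t)).
\]
Applying this to $-p$ gives the bound with $B$.
\end{proof}

Assume (C1), and consider a channel that is never separated. If $AB=0$ at some time, Lemma~\ref{lem:never} shows that the channel is constant across nodes at that time, and hence afterwards. Otherwise, the two lemmas give
\[
(\osc p(t))^2\le CAB\le Ce^{-(\lambda-2\delta-2\Gamma)t}.
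\]
In both cases the channel collapses.

Now assume (C2). Let $\hat p$ be $p$ with its mean subtracted on each group. Since $\sigma=0$, $L_W$ preserves the space of vectors that are constant on each group. Thus $\hat p^\top L_Wp=\hat p^\top L_W\hat p$. Subtracting $f(\langle p\rangle_k)$ on $\mathcal I_k$ and using $f'\le\delta$ gives $\hat p^\top f(p)\le\delta|\hat p|^2$, where $|\cdot|$ is the Euclidean norm. Therefore
\begin{equation}\label{eq:regular}
|\hat p(t)|\le e^{-(\gamma-\delta)t}|\hat p(0)| .
\end{equation}
If the channel is never separated, the intervals spanned by the two groups always intersect. Then $\osc p\le4|\hat p|$, and the channel collapses. \qed

\subsection{Proof of Theorem~\ref{thm:main}(i)}

Suppose first that $\rho<2\delta$, and take a constant $W\in\mathcal W$ attaining the minimum in the definition of $\rho$. The equation for each channel is then autonomous. Its Jacobian at $\one$ is $-L_W-2\delta I$, which is negative definite. Every input with $\mathbf p(0)$ near the all-ones matrix therefore over-smooths.

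Now suppose that $\rho>2\delta$. In this subsection $|\cdot|$ is the largest absolute value of an entry.

\emph{Step 1: limits of collapsing channels.}
Let $p$ collapse, and put $m=N^{-1}\sum_ip_i$. Since $\one^\top L_W=0$, we have $\dot m=f(m)+O(e^{-\kappa t})$. If $F'=f$, then
\[
\frac{d}{dt}F(m)=f(m)^2+O(e^{-\kappa t}).
\]
As $m$ is bounded, $f(m)^2$ is integrable. It is also uniformly continuous, so it tends to zero. Hence $m$ converges to some $c\in\{0,\pm1\}$.

The difference $y=m-c$ solves $\dot y=b(t)y+O(e^{-\kappa t})$ with $b(t)\to f'(c)\ne0$. Variation of constants shows that $y$ decays exponentially; when $f'(c)>0$, one integrates from $+\infty$ and uses the boundedness of $y$.

Consequently, every over-smoothing input belongs to one of the countably many closed sets
\[
Z_{\mathbf c,J}=\{\text{inputs with }|\mathbf p(t)-\one\mathbf c^\top|\le Je^{-t/J}\text{ for all }t\ge0\},
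\]
where $\mathbf c\in\{0,\pm1\}^d$ and $J$ is a positive integer. Fix one such set $Z$. Put $b_l=f'(c_l)\in\{\delta,-2\delta\}$, and order the channels so that $b:=b_1=\max_lb_l$.

\emph{Step 2: two solutions from $Z$.}
We claim that, for large $T$, two solutions from $Z$ cannot have states at time $T$ that differ only by a nonzero multiple of $s$ in the first channel of $\mathbf p$. Below, constants do not depend on $T$ or on the two solutions.

Suppose that $\mathbf p$ and $\mathbf p'$ are such solutions, and let $\eta=S(\mathbf p-\mathbf p')$, with columns $\eta^l$. After exchanging the solutions if necessary, $\eta^1(T)=h\one$ with $h>0$, and $\eta^l(T)=0$ for $l>1$. In \textsf{HAMP-II} we also have $\mathbf x(T)=\mathbf x'(T)$. Put $W=W(t,\mathbf x)$ and $W'=W(t,\mathbf x')$. Since
\[
(L_W-L_{W'})\mathbf p'=(L_W-L_{W'})(\mathbf p'-\one\mathbf c^\top),
\]
the Lipschitz condition and the definition of $Z$ give
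\begin{equation}\label{eq:diff}
\dot\eta^l=(M_W+b_lI)\eta^l+\xi^l,\qquad |\xi^l|\le Ce^{-t/J}\big(|\eta|+|\mathbf x-\mathbf x'|\big).
\end{equation}

Let $\Phi$ be the propagator of $M_W+bI$. Put $y(t)=\Phi(t,T)\one$ and $Y(t)=|y(t)|$. We have $\min_iy_i(t)\ge C^{-1}Y(t)$ for all $t\ge T$. For $t\ge T+1$ this is Lemma~\ref{lem:harnack}, and for $t\le T+1$ it follows from the boundedness of the coefficients. Positivity of $\Phi$ and Lemma~\ref{lem:growth} now give, for $t\ge\tau\ge T$,
\begin{equation}\label{eq:prop}
|\Phi(t,\tau)v|\le C\frac{Y(t)}{Y(\tau)}|v|,\qquad
Y(t)\ge C^{-1}e^{(\rho-2\delta)(t-\tau)}Y(\tau).
\end{equation}
In particular, $Y(t)\to\infty$ and $\int_T^tY\le CY(t)$.

Set $Q(t)=\max_{T\le\tau\le t}|\eta(\tau)|/Y(\tau)$. In both models,
\[
|\mathbf x(t)-\mathbf x'(t)|\le CQ(t)Y(t).
\]
For \textsf{HAMP-I} this is immediate. For \textsf{HAMP-II} it follows by integrating $\eta$ from $T$.

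The homogeneous propagator for channel $l$ in \eqref{eq:diff} is $e^{(b_l-b)(t-\tau)}\Phi(t,\tau)$, with $b_l\le b$. Duhamel's formula and \eqref{eq:prop} yield
\[
\max\Big\{|\eta^1(t)-hy(t)|,\ \max_{l>1}|\eta^l(t)|\Big\}\le CQ(t)Y(t)\int_T^\infty e^{-\tau/J}\,d\tau\le\tfrac13Q(t)Y(t),
\]
provided $T$ is large enough. It follows that $Q\le h+Q/3$, so $Q\le3h/2$. But then $|\eta^1(t)|\ge hY(t)/2\to\infty$, contradicting the definition of $Z$. This proves the claim.

\emph{Step 3: measure.}
Let $\varphi_T$ map an input to its state at time $T$. The set $\varphi_T(Z)$ is $\sigma$-compact, hence measurable. By Step 2, it meets every line in one fixed direction at most once, so it is null by Fubini's theorem. The map $\varphi_T$ is injective and has a locally Lipschitz inverse on its open image. Therefore $Z$ is null. \qed

\subsection{Consequences for the Energy and the Margin}

\begin{proof}[Proof of Corollary~\ref{cor:energy}]
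By Theorem~\ref{thm:main}(i), almost every input has a channel $p$ that does not collapse. By (ii) and (iii), this channel is eventually separated and $\liminf G(p)\ge G_*$. Keeping only pairs from opposite groups gives $\mathbf E(\mathbf p)\ge2\chi G(p)^2$ at separated times.

The channel is never constant across nodes, since it would then remain so. Thus $\mathbf E(\mathbf p(t))$ is positive and continuous for all $t$, and its infimum is positive. For \textsf{HAMP-II}, integrate $\dot x_i-\dot x_j=p_i-p_j$ and use that the order of the groups is preserved.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:margin}]
The upper bound is Lemma~\ref{lem:bound}. For the lower bound, assume that $a=\min_{\mathcal I_1}p>b=\max_{\mathcal I_2}p$ from time $t_0$ on. Evaluating \eqref{eq:hamp} at extremal nodes gives, almost everywhere,
\[
\dot a\ge\underline r(a-b)+f(a),\qquad \dot b\le-\underline r(a-b)+f(b).
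\]
The corresponding system of equalities is cooperative in $(a,-b)$. Write its solution with the same data at $t_0$ as $(m+h,m-h)$. By comparison, $a\ge m+h$ and $b\le m-h$, where
\[
\dot m=\delta m(1-m^2-3h^2),\qquad \dot h=h\big(2\underline r+\delta(1-h^2-3m^2)\big).
\]
The function $h$ is positive and bounded, and
\[
\frac{d}{dt}\frac{m^3}{h}=\big(2\delta-2\underline r-8\delta h^2\big)\frac{m^3}{h}.
\]
Since $\underline r>\delta$, we obtain $m\to0$. The equation for $h$ then gives $h\to\sqrt{1+2\underline r/\delta}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:L2}]
Assume that $\mathcal I_1$ lies above $\mathcal I_2$, so that $g>0$. We have $V=\|\hat p\|^2$ and $\frac12\dot V=(\hat p,\dot p)$. Also,
\[
\mathcal R(\hat p,p)=\mathcal R(\hat p,\hat p)+g\big(\langle r\hat p\rangle_1-\langle r\hat p\rangle_2\big)\le\Gamma V+g\sigma\sqrt V .
\]
Using \eqref{eq:test}, \eqref{eq:forms} and $f'\le\delta$, we get
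\[
\tfrac12\dot V\le-(\lambda-\delta-\Gamma)V+g\sigma\sqrt V .
\]
Attraction preserves the group means, and repulsion increases $g$. Since $p_i>p_j$ for all $i\in\mathcal I_1$ and $j\in\mathcal I_2$, Lemma~\ref{lem:bound} gives
\[
\dot g\ge\delta\big(1-3\max_ip_i^2\big)g\ge-(2\delta+6\bar r+o(1))g .
\]
Hence $\frac{d}{dt}(\sqrt V/g)\le-(\nu-o(1))\sqrt V/g+\sigma$ almost everywhere, which proves the first claim.

Under (C2), estimate \eqref{eq:regular} holds in every channel. In \textsf{HAMP-II}, the velocity differences within each group are therefore integrable in time. Corollary~\ref{cor:energy} gives the linear separation between the groups.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:const}}\label{app:const}

The case $\rho_1<2\delta$ is the linearization argument used for Theorem~\ref{thm:main}(i). Suppose that $\rho_1>2\delta$. Each channel follows the gradient flow of the coercive polynomial
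\[
\tfrac12p^\top L_Wp+\tfrac\delta4\sum_i(p_i^2-1)^2,
\]
so it is bounded. We use two published facts.
\begin{itemize}
\item A bounded trajectory of a real-analytic gradient flow converges to a critical point~\cite{loj}.
\item For a $C^1$ self-map of $\mathbb R^N$ with everywhere invertible Jacobian, the points whose iterates converge to a fixed point at which the Jacobian has an eigenvalue of modulus greater than one form a null set~\cite[Theorem 2]{lee}.
\end{itemize}
Apply the second fact to the time-one map of the flow. For almost every input, every channel then converges to a critical point $p$ with positive semidefinite Hessian:
\[
L_Wp=f(p),\qquad -L_W\preceq\diag\big(\delta(3p_i^2-1)\big).
\]
Order the entries so that $p_{(1)}^2\ge\dots\ge p_{(N)}^2$. Monotonicity of eigenvalues gives $p_{(k)}^2\ge(\rho_k+\delta)/(3\delta)$. If $\rho_k>2\delta$, this exceeds $1$. Since $f(a)^2$ increases with $a^2$ for $a^2\ge1$,
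\[
f(p_{(k)})^2\ge\frac{(\rho_k+\delta)(\rho_k-2\delta)^2}{27\delta}.
\]
On the other hand, the Cauchy--Schwarz inequality gives
\[
\sum_if(p_i)^2=\sum_i\Big(\sum_jw_{ij}(p_i-p_j)\Big)^2\le\omega\sum_{i,j}n_{ij}(p_i-p_j)^2 .
\]
Combining these bounds and summing over the $d$ channels proves the proposition. \qed

\end{document}
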